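# Coordinate Descent for Nonnegative Matrix Factorization with the Kullback–Leibler Divergence: Cycling and Data-Independent Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic coordinate Newton method (CCD) is among the fastest algorithms in practice for nonnegative matrix factorization with the Kullback–Leibler divergence (KL NMF), but its convergence has remained open. We first show that it can fail. For every fixed number of inner Newton steps, there are an exactly factorizable matrix and an open set of initial points from which no limit point is stationary. Second, we give a safeguarded Newton step with the same order of cost, and prove that coordinate descent then has a rate that involves no Lipschitz constant and no condition number. For KL regression with total count $\nu$, the error after $t$ sweeps is $O(\nu/t)$ in random order and $O(r\nu/t)$ in cyclic order, and the latter bound is sharp. Finally, for KL NMF without any lower bound on the factors, we obtain a data-independent iteration bound and convergence of the whole sequence, up to scaling, to a KKT point.

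**Keywords:** nonnegative matrix factorization · Kullback–Leibler divergence · Poisson regression · coordinate descent · iteration complexity

## 1 Introduction

For nonnegative arrays $V$ and $X$ of the same size, let
$$D(V|X)=\sum_{i,j}\Big(V_{ij}\log\frac{V_{ij}}{X_{ij}}-V_{ij}+X_{ij}\Big)\in[0,+\infty].$$
Given $V\in\mathbb R_+^{m\times n}$, a rank $r$ and $\varepsilon\ge0$, we study
$$\min_{W\in\mathbb R^{m\times r},\,H\in\mathbb R^{r\times n}} D(V|WH)\quad\text{such that}\quad W\ge\varepsilon,\ H\ge\varepsilon. \tag{1}$$
The case $\varepsilon=0$ is KL NMF, and $\varepsilon>0$ is the perturbed problem of Hien and Gillis [12]. Fixing one factor leaves the convex *KL regression* problem
$$\min_{x\ge\varepsilon} f(x):=D(v|Ax),\qquad A\in\mathbb R_+^{m\times p},\ v\in\mathbb R_+^m, \tag{2}$$
which is also the maximum likelihood problem of emission tomography. In both problems, $\nu>0$ denotes the sum of the entries of the data.

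### 1.1 Motivation

Hien and Gillis [12] compared seven algorithms for (1). The CCD method of Hsieh and Dhillon [13] was the best on images, documents and full-rank matrices. It had no convergence guarantee, and they found an error in the published analysis of its inner loop. Their block mirror descent (BMD) method converges when $\varepsilon>0$, but it was slow. Their scalar Newton (SN) method is monotone, but it was also slow on several data sets. They suggested that this dependence on the data comes from the lack of a Lipschitz gradient.

This raises two questions. Does CCD always converge? Without a Lipschitz gradient, must the guarantees of a coordinate method depend on the conditioning of the data? We answer both in the negative.

### 1.2 Contribution and outline

1. In Section 2, we prove that the error in (2) is bounded in terms of $\nu$ and of the decreases available along single coordinates (Proposition 2). No other property of $A$ or $v$ enters.

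2. In Section 3, we review existing algorithms and prove that CCD can fail, both for (2) and for (1) (Theorem 1).

3. In Section 4, we introduce safeguarded Newton coordinate descent (SNCD). We determine its rate for (2) (Theorem 2 and Proposition 5). We then prove a complexity bound and whole-sequence convergence for (1), including $\varepsilon=0$ (Theorem 3).

The rates also hold for exact coordinate minimization, which has long been used in tomography [4]. To our knowledge, they are its first global rates that are independent of the data. The longer proofs are in Appendix A.

## 2 Some properties of KL regression

Let $x$ be feasible for (2) with $f(x)<\infty$. Put $y=Ax$ and $s_k=\sum_iA_{ik}$. Sums and maxima that involve $y_i$ run over the rows with $v_i>0$. A minimizer $x^*$ exists, since $f$ is coercive in the variables with $s_k>0$ and independent of the others. We write $\operatorname{gap}(x)=f(x)-f(x^*)$.

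### 2.1 Admissible steps

Fix a coordinate $k$ and let $\rho_i=A_{ik}/y_i$. Adding $\tau$ to $x_k$ changes $f$ by
$$\varphi(\tau)=s_k\tau-\sum_iv_i\log(1+\rho_i\tau).$$
Let $\tau^*$ minimize $\varphi$ over $\tau\ge\varepsilon-x_k$, with $\tau^*=0$ if $s_k=0$. The best decrease along coordinate $k$ is $G_k(x)=-\varphi(\tau^*)$.

**Definition 1.** A step $\tau$ is *admissible* if $\tau=\theta\tau^*$ with $\theta\in[1/4,1]$.

**Proposition 1.** *Let $x^+$ result from an admissible step along coordinate $k$, and let $z_i=\log\big((Ax^+)_i/y_i\big)$. Then*
$$f(x)-f(x^+)\ge\frac{G_k(x)}4\qquad\text{and}\qquad f(x)-f(x^+)\ge\sum_iv_i\frac{z_i^2}{2+|z_i|}.$$

*Proof.* The first bound follows from the convexity of $\varphi$. For the second, a direct computation gives
$$f(x)-f(x^+)=-\tau\varphi'(\tau)+\sum_iv_i(e^{-z_i}-1+z_i).$$
The first term is nonnegative because $\tau$ lies between $0$ and $\tau^*$. Moreover, $e^{-z}-1+z\ge z^2/(2+|z|)$. This is clear for $z\le0$, and for $z\ge0$ it is equivalent to $e^{-z}\ge(2-z)/(2+z)$. ∎

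### 2.2 An error bound without a condition number

**Proposition 2.** *Let $\Gamma=\sum_kG_k(x)$. Then*
$$\operatorname{gap}(x)\le\Gamma+2\sqrt{\nu\Gamma}.$$

*Proof.* For $\lambda\in(0,1)$, compare $G_k(x)$ with the feasible move $x_k\leftarrow(1-\lambda)x_k+\lambda x_k^*$. Put $\alpha_{ik}=A_{ik}x_k^*/y_i$ and $\beta_{ik}=A_{ik}x_k/y_i\in[0,1]$. We have
$$1+\lambda\alpha_{ik}-\lambda\beta_{ik}\ge(1+\lambda\alpha_{ik})(1-\lambda\beta_{ik}),\qquad \log(1-\lambda\beta_{ik})\ge\beta_{ik}\log(1-\lambda).$$
Therefore
$$G_k(x)\ge\lambda s_k(x_k-x_k^*)+\sum_iv_i\big[\log(1+\lambda\alpha_{ik})+\beta_{ik}\log(1-\lambda)\big]. \tag{3}$$
Let $u_i=(Ax^*)_i/y_i$, so that $\sum_k\alpha_{ik}=u_i$ and $\sum_k\beta_{ik}=1$. Subadditivity gives $\sum_k\log(1+\lambda\alpha_{ik})\ge\log(1+\lambda u_i)$. By concavity of the logarithm, for every $u>0$,
$$\log(1+\lambda u)+\log(1-\lambda)=\log\big(1-\lambda+\lambda(1-\lambda)u\big)\ge\lambda\log u+\lambda\log(1-\lambda). \tag{4}$$
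Since $\operatorname{gap}(x)=\sum_ks_k(x_k-x_k^*)+\sum_iv_i\log u_i$, summing (3) over $k$ yields
$$\Gamma\ge\lambda\operatorname{gap}(x)+\nu\lambda\log(1-\lambda).$$
With $\lambda=a/(1+a)$, we get $\operatorname{gap}(x)\le\Gamma+\Gamma/a+\nu a$. Now minimize over $a>0$. ∎

Subadditivity replaces the usual descent lemma here. Comparing a joint move with a sum of single moves is a standard idea in submodular maximization [19].

### 2.3 The progress of one sweep

A *cyclic sweep* visits every coordinate once, in any order. A *random sweep* visits $p$ coordinates drawn independently and uniformly. For cyclic sweeps, let $\kappa$ be the largest number of nonzero entries in a row of $A$. For random sweeps, let $\kappa=1$.

**Proposition 3.** *Start a sweep at $x$ and take an admissible step at each visit. Let $\Delta$ be the decrease of $f$, or its expectation for a random sweep. Then*
$$\operatorname{gap}(x)\le11\Delta+10\sqrt{\kappa\nu\Delta}.$$

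The proof is in Appendix A.1.

## 3 Existing algorithms

### 3.1 Multiplicative updates and mirror descent

For (2) with $\varepsilon=0$, the multiplicative updates (MU) [15] coincide with the EM algorithm. Their classical analysis [14] gives the error bound $\nu\log p/t$ after $t$ iterations from a uniform start; see [18] for a regularized version.

For MU, no bound can depend only on $\nu$ and the initial error. Take $A=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}$, $v=(1,1)$ and $x=(2,\eta)$. The initial error stays bounded as $\eta\to0$, but $x_2$ at most doubles at each iteration and must approach $1$.

Mirror descent with a logarithmic barrier has an $O(\log t/t)$ bound whose constant depends on the initial point [9]. Frank–Wolfe bounds depend on the barrier parameter, that is, on the ratio of $\nu$ to the smallest positive $v_i$ [23].

### 3.2 The cyclic coordinate Newton method

Let $g=\varphi'(0)$ and $q=\varphi''(0)$. The method CCD($d$) visits the coordinates in their natural cyclic order. At each visit it performs $d$ projected Newton steps
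$$x_k\leftarrow\max\{\varepsilon,\ x_k-g/q\}.$$
We also allow it to end a visit early after a step that changes $x_k$ by less than half its value. For (1), it alternates between a sweep over $H$ and a sweep over $W$. Closely related methods are used in statistical software [7, 17].

**Theorem 1.** *Let $d\ge2$ and $r\ge3$, or let $d=1$ and $r\ge6$. Let $\varepsilon>0$.*

*(i) For every $L>0$, there are an instance of (2) with $A\in\mathbb R_+^{2r\times r}$ and optimal value $0$, and a nonempty open set of initial points, from which every iterate of CCD($d$) satisfies $f(x)\ge L\nu$.*

*(ii) There are a matrix $V$ with $2r$ rows and an exact nonnegative factorization of rank $r$, and a nonempty open set of initial points, from which the iterates of CCD($d$) for (1) are bounded and have no stationary limit point.*

The proof is in Appendices A.2 and A.3. The mechanism resembles Condorcet's voting paradox. Column $k+1$ of $A$ is much larger than column $k$ on all but one of $r$ rows, with indices taken cyclically. When $x_{k+1}$ becomes active, the Newton step for $x_k$ overshoots to $\varepsilon$. One row of small weight then limits $x_k$ to doubling at each step. By the time $x_k$ recovers, it displaces $x_{k-1}$ in the same way.

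Powell's classical cycles [21] come from nonconvexity. In (i), the objective is strictly convex. Theorem 1 does not concern inner loops that are run to convergence, which are covered by Section 4.

### 3.3 Safeguarded Newton methods

SN [12] damps the Newton step with a self-concordance constant, which is determined by the smallest positive data entry in the row or column concerned. Van hamme [11] modifies a diagonal Newton step and falls back on MU when needed. Lesens, Cohen and Uçar [16] give a Newton method whose convergence analysis is subsequential and assumes $\varepsilon>0$. We know of no data-independent rate for these methods. Coordinate methods with such rates do exist for packing linear programs [1].

## 4 A safeguarded Newton coordinate method

### 4.1 The step

Let $\bar\rho=\max_i\rho_i$, and define the continuous decreasing function
$$\chi(z)=\begin{cases}1-z&\text{if }0\le z\le1/2,\\ 1/(4z)&\text{if }z\ge1/2.\end{cases}$$

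**Algorithm 1 (SNCD).** Perform cyclic or random sweeps. At a visit to coordinate $k$, compute $g=s_k-\sum_iv_i\rho_i$ and $q=\sum_iv_i\rho_i^2$, and add to $x_k$ the following step $\tau$.

- If $g=0$, let $\tau=0$.
- If $g>0$, let $\tau=-\min\{x_k-\varepsilon,\ g/(q+g\bar\rho)\}$, where $g/0=+\infty$.
- If $g<0$, let $\tau>0$ solve $\sum_iv_i\rho_i\,\chi(\rho_i\tau)=s_k$.

For $g<0$, this is exactly the Newton step whenever that step raises no $y_i$ by more than one half. For $g>0$, the Newton step is divided by $1+\bar\rho g/q$ before projection. Thus SNCD agrees with CCD(1) to first order when the Newton steps are small.

**Proposition 4.** *The step of Algorithm 1 is admissible. It can be computed with a number of operations linear in the number of rows with $v_iA_{ik}>0$.*

*Proof.* Let $g>0$. If $q=0$, then $\tau=\tau^*$. Otherwise, for $0\le a<1/\bar\rho$,
$$g-\frac{qa}{1-\bar\rho a}\le\varphi'(-a)\le g-qa.$$
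The left inequality gives $|\tau|\le|\tau^*|$. The right one, together with the domain of $\varphi$, gives $|\tau^*|\le\min\{x_k-\varepsilon,\ g/q,\ 1/\bar\rho\}\le2|\tau|$.

Let $g<0$. Then $\tau^*$ solves $\sum_iv_i\rho_i/(1+\rho_i\tau^*)=s_k$. The elementary inequalities $\chi(z)\le1/(1+z)\le\chi(z/4)$ give $\tau^*/4\le\tau\le\tau^*$.

Between consecutive breakpoints $1/(2\rho_i)$, the equation for $\tau$ has the form $c_0-c_1\tau+c_2/\tau=s_k$. Evaluate its left side at the median of the remaining breakpoints. This decides the branch of $\chi$ for half of the remaining rows, which are then absorbed into $c_0,c_1,c_2$. With linear-time selection, the total work is linear, as in Brucker's method [6]. One equation of degree at most two remains. ∎

For (1), a sweep therefore costs $O\big(r(\operatorname{nnz}(V)+m+n)\big)$ operations, the same order as for MU and CCD(1). This count is in expectation for random sweeps.

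### 4.2 SNCD for KL regression

**Theorem 2.** *Let $\varepsilon\ge0$ and let $x^0$ be feasible with $f(x^0)<\infty$. Let $x^t$ result from $t$ sweeps of admissible steps, and put $t_0=\lceil22\log\max\{1,\operatorname{gap}(x^0)/\nu\}\rceil$. Then, for all $t\ge1$,*
$$\mathbb E\,\operatorname{gap}(x^{t_0+t})\le\frac{400\,\kappa\,\nu}{t}.$$

*Proof.* Let $E_t=\mathbb E\operatorname{gap}(x^t)$. Proposition 3 and Jensen's inequality give
$$E_t-E_{t+1}\ge\min\Big\{\frac{E_t}{22},\ \frac{E_t^2}{400\kappa\nu}\Big\}.$$
While the first term is the smaller one, we have $E_t>\nu$ and $E_{t+1}\le e^{-1/22}E_t$. Hence the second term is the smaller one from $t_0$ on. Each further sweep then increases $1/E_t$ by at least $1/(400\kappa\nu)$. ∎

In random order, the bound has no factor $\log p$, and the initial point may lie on the boundary. In cyclic order, the factor $\kappa$ cannot be removed.

**Proposition 5.** *Let $r\ge3$ and $\varepsilon=0$. For all sufficiently large $t$, there are a positive $r\times r$ instance of (2) and a point $x^0$ with $\operatorname{gap}(x^0)\le\nu$ such that $t$ cyclic sweeps leave an error of at least $r\nu/(2000\,t)$. This holds for SNCD and for exact coordinate minimization.*

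The proof, in Appendix A.4, adapts the quadratic example of Sun and Ye [22].

### 4.3 SNCD for KL NMF

Iteration $t$ consists of one sweep over $H$, which gives $(W^t,H^{t+1})$, followed by one sweep over $W$. Define
$$\operatorname{gap}_H(W,H)=D(V|WH)-\min_{H'\ge\varepsilon}D(V|WH'),$$
and define $\operatorname{gap}_W$ in the same way. By blockwise convexity, both vanish exactly at the KKT points of (1). When $\varepsilon=0$, neither is affected by the scaling ambiguity of the factorization.

**Theorem 3.** *Apply admissible steps to (1) from a feasible pair with objective value $D_0<\infty$. Let $\kappa=r$ for cyclic sweeps and $\kappa=1$ for random sweeps.*

*(i) For every $\varepsilon\ge0$ and $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\big[(\operatorname{gap}_H+\operatorname{gap}_W)(W^t,H^{t+1})\big]\le\frac{11D_0}{T}+15\sqrt{\frac{\kappa\nu D_0}{T}}.$$

*(ii) Let $\varepsilon=0$ and use cyclic sweeps. Then each sequence of rank-one terms $W^t_{:k}H^t_{k:}$ has finite length. Rescale the factors so that $\|W^t_{:k}\|_1=\|H^t_{k:}\|_1$, setting both to zero if their product is zero. The rescaled sequence converges to a KKT point of (1).*

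*Proof of (i).* Each subproblem is an instance of (2) with total count $\nu$ and at most $r$ nonzero entries per row. Let $\Delta_t$ be the expected decrease in iteration $t$.

Apply Proposition 3 to both sweeps, and note that $\operatorname{gap}_H$ does not increase during the sweep over $H$. The $t$-th summand is then at most $11\Delta_t+15\sqrt{\kappa\nu\Delta_t}$. Conclude by concavity and $\sum_t\Delta_t\le D_0$. ∎

Part (ii) is proved in Appendix A.5.

Suppose that the entries of $W^0H^0$ sum to $\nu$ and are within a constant factor of each other. Then $D_0=O(\nu\log(2mn))$. For $\delta\le1$, the average gap in (i) is therefore at most $\delta\nu$ after $O(\kappa\,\delta^{-2}\log(2mn))$ iterations, for every $V$.

A bound of this type, with another logarithmic factor, can also be obtained by solving each subproblem with restarted MU. Theorem 3 needs only one warm-started sweep per factor. Table 1 summarizes the guarantees.

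**Table 1.** Guarantees for (1), from [12] and from this paper.

| Algorithm | Monotone | Convergence of the iterates | Source |
|---|---|---|---|
| BMD | yes | whole sequence, $\varepsilon>0$ | [12] |
| SN | yes | not established there | [12] |
| CCD | no | can fail | Theorem 1 |
| SNCD | yes | whole sequence up to scaling, $\varepsilon=0$ | Theorem 3 |

## 5 Conclusion

CCD can fail on exactly factorizable data. A safeguard with the same order of cost removes this failure and gives rates that do not depend on the conditioning of the data, even without a lower bound on the factors.

The results have limits. The counterexample has entries of very different sizes, so it does not suggest that CCD fails on typical data. It leaves open the cases $r\le2$, and $r\le5$ when $d=1$. Theorem 3 concerns stationarity and not global optimality. We have not run numerical experiments.

## A Technical proofs

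### A.1 Proof of Proposition 3

**Random sweeps.** Proposition 2 states that $\Gamma\ge h(\operatorname{gap}(x))$, where $h(E)=(\sqrt{\nu+E}-\sqrt\nu)^2$ is convex and increasing. Let $E_j$ be the expected gap after $j$ visits. By Proposition 1 and Jensen's inequality,
$$E_j-E_{j+1}\ge\frac{h(E_j)}{4p}\ge\frac{h(E_p)}{4p}\qquad(0\le j<p).$$
Hence $h(E_p)\le4\Delta$, that is, $E_p\le4\Delta+4\sqrt{\nu\Delta}$. The claim follows from $E_0=E_p+\Delta$.

**Cyclic sweeps.** As in the smooth case [2], we control the movement during the sweep by the decrease. Number the coordinates in the order of the visits, and let $y^k$ be the fitted vector before visit $k$. Put
$$z_{ik}=\log(y_i^{k+1}/y_i^k),\qquad \ell_i=\sum_k|z_{ik}|,\qquad \ell=\sum_iv_i\ell_i.$$
For each $i$, at most $\kappa$ of the $z_{ik}$ are nonzero. Proposition 1 and the Cauchy–Schwarz inequality give $\ell^2\le\Delta(2\kappa\nu+\ell)$. Thus
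$$\ell\le\Delta+\sqrt{2\kappa\nu\Delta}. \tag{5}$$

Apply (3) at visit $k$, now with $\alpha_{ik}=A_{ik}x_k^*/y_i^k$ and $\beta_{ik}=A_{ik}x_k/y_i^k$. Here $x$ is the initial point of the sweep. With $u_i=(Ax^*)_i/y_i^1$, we have $\sum_k\alpha_{ik}\ge u_ie^{-\ell_i}$.

To bound the $\beta_{ik}$, let $\psi_k=\sum_{l\ge k}A_{il}x_l/y_i^k\in[0,1]$. Then
$$\beta_{ik}=\psi_k-\psi_{k+1}e^{z_{ik}}\le\psi_k-\psi_{k+1}+|z_{ik}|,$$
so $\sum_k\beta_{ik}\le1+\ell_i$.

Let $\lambda\le1/2$, so that $\log(1-\lambda)\ge-2\lambda$. Sum (3) over the visits, use Proposition 1, and apply (4) with $u=u_ie^{-\ell_i}$. This gives
$$4\Delta\ge\lambda\operatorname{gap}(x)-2\nu\lambda^2-3\lambda\ell.$$
Take $1/\lambda=2+1/a$ and minimize over $a>0$ to obtain
$$\operatorname{gap}(x)\le8\Delta+4\sqrt{2\nu\Delta}+3\ell.$$
The claim follows from (5) and $7\sqrt2<10$. ∎

### A.2 Proof of Theorem 1(i)

Indices are taken modulo $r$, and $[j]\in\{0,\dots,r-1\}$ is the residue of $j$. For $\gamma\in(0,1)$ and $M>1$, let
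$$C_{ik}=\frac{M^{-[i-k]}}{\sum_{j=0}^{r-1}M^{-j}},\qquad A=\begin{pmatrix}C\\ \gamma I\end{pmatrix},\qquad v=A\mathbf 1,$$
where $\mathbf 1$ is the all-ones vector. The rows and columns of $C$ sum to one. The ratio $C_{i,k+1}/C_{ik}$ equals $M$ for $i\ne k$, and $M^{1-r}$ for $i=k$.

In terms of the shares $\beta_i=C_{ik}x_k/(Cx)_i$, a Newton step with lower bound $\varepsilon_*$ is
$$x_k\leftarrow\max\Big\{\varepsilon_*,\ x_k\Big(1+\frac{b_1-(1+\gamma)x_k}{b_2}\Big)\Big\},\qquad b_j=\gamma+\sum_{i=1}^r\beta_i^j. \tag{6}$$
We prove a robust version of (i), which is needed for (ii).

**Lemma 1.** *For every $L>0$, there are $\gamma$, $M$, $\varepsilon_*\in(0,1)$, a compact neighbourhood $\mathcal U$ of $A$ among nonnegative matrices, a compact set $\mathcal C$ and a nonempty open set $\mathcal O$ with the following properties.*

*(a) $D(v|\tilde A\mathbf 1)<L\nu\le D(v|\tilde Ax)$ for all $\tilde A\in\mathcal U$ and $x\in\mathcal C$.*

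*(b) Started in $\mathcal O$ with lower bound $\varepsilon_*$, CCD($d$) stays in $\mathcal C$, even if each visit uses an arbitrary matrix from $\mathcal U$.*

Part (i) follows by multiplying $v$, $x$ and $\varepsilon_*$ by $\varepsilon/\varepsilon_*$.

*Proof.* We choose $\gamma$ small, then $M\ge1/\gamma$ large, and then an integer $P$ large. Let $\eta=\gamma^{1/5}$ and $\Lambda=\log(1/\gamma)$. Constants in $O(\cdot)$ depend only on $r$ and $d$. The notation $o(1)$ refers to $P\to\infty$ with $\gamma$ and $M$ fixed. It is uniform over the points and steps considered.

Define
$$\xi=\frac34\,\Lambda\,\frac{r\gamma}{(r-1)M},\qquad \varepsilon_*=\xi\,2^{1-dP(r-1)},\qquad \xi_j=\xi\,2^{d-dP(j+1)}.$$
Note that $\xi_{r-2}=2^{d-1}\varepsilon_*$. Let $\mathcal K$ be the compact set of points $x\ge\varepsilon_*$ with
$$\frac1M\le x_1\le\frac{r2^{d+1}}M,\qquad \Big|\log\frac{x_{2+j}}{\xi_j}\Big|\le\frac{r-1-j}{20r}\quad(0\le j\le r-2). \tag{7}$$
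A *stage* consists of $P$ sweeps followed by one visit to coordinate 1. We show that a stage maps $\mathcal K$ to points that satisfy (7) strictly after the relabelling $k\mapsto k-1$. The next visit is to coordinate 2, and $C$ is circulant, so the argument can then be repeated.

The estimates below are established together, by induction over the steps. Throughout the stage, $\max\{x_1,x_2\}\ge1/M$.

**Step 1: small coordinates double.** If $x_k=o(1)$, its shares are at most a constant times $x_k$. By (6), a step multiplies $x_k$ by $2(1+\theta)$, where $|\theta|\le Kx_k$ and $K=K(\gamma,M)$. Along consecutive steps these errors are summable geometrically. Hence $N$ steps multiply $x_k$ by $2^N(1+o(1))$, provided that $2^Nx_k=o(1)$.

This applies to coordinates $3,\dots,r$ during the whole stage, and to coordinate 2 during the first $\lfloor P/2\rfloor$ sweeps.

**Step 2: coordinate 1 settles.** During these first sweeps, the shares of coordinate 1 are $1-o(1)$. Its update is
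$$x_1\leftarrow x_1(2-x_1/\bar x)+o(1),\qquad \bar x=\frac{r+\gamma}{1+\gamma}.$$
The limiting map sends $[1/M,r]$ into its interior and attracts it uniformly to $\bar x$. Hence $x_1=\bar x+o(1)$ after these sweeps.

Put $u=Mx_2/r$. As long as $u\le\eta$, the shares of coordinate 1 are $1-O(\eta)$, and (6) gives $r-x_1^+=(r-x_1)^2/r+O(\eta)$. Thus $x_1=r+O(\eta)$ persists.

**Step 3: coordinate 2 grows while its shares stay small.** With $x_1=r+O(\eta)$, the shares of coordinate 2 are
$$\beta_i=(1+O(\eta))\frac u{1+u}\quad(i\ne1),\qquad \beta_1=O(u/M). \tag{8}$$
Let $z=(r-1)u/\gamma$. If $z\le\gamma^{-2/5}$, then
$$b_1-(1+\gamma)x_2=\gamma\big(1+z+O(\eta z)\big),\qquad b_2=\gamma\big(1+O(\gamma z^2)\big).$$
Since $\gamma z^2\le\eta$, equation (6) gives $z^+=2z+z^2(1+O(\eta))$. For $w=\log(1+z)$, this becomes
$$w^+=2w\big(1+O(\eta)\min\{w,1/w\}\big).$$
The sequence $w$ grows geometrically, so the accumulated relative error is $O(\eta)$.

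Consider the visit to coordinate 2 in sweep $P$. It is preceded by $d(P-1)$ steps on this coordinate, and $2^{d(P-1)}\xi_0=\xi$. By (7) and the choice of $\xi$, the value of $w$ at $j$ steps before this visit is $\frac34\Lambda2^{-j}$, up to a factor between $e^{-1/20}(1-O(\eta))$ and $e^{1/20}(1+O(\eta))$.

For $j\ge1$ this value is at most $\frac25\Lambda$, which justifies the hypothesis $z\le\gamma^{-2/5}$. For $j=0$ it lies in $[0.7\Lambda,0.8\Lambda]$. At the start of the visit, we therefore have
$$\gamma^{3/10}/r\le u\le\eta.$$

**Step 4: coordinate 2 takes over.** During this visit, $\gamma=O(\eta u^2)$, so the term $\gamma$ in $b_1$ and $b_2$ is negligible. Equations (6) and (8) give $u^+=u+(1+u)(1+O(\eta))$. After $d$ steps, $u=2^d-1+O(\eta)$. In particular, $1/M<x_2<r2^{d+1}/M$.

**Step 5: coordinate 1 collapses.** At the last visit of the stage, coordinate 1 has shares $\beta_1=1-O(\eta)$ and $\beta_i=2^{-d}+O(\eta)$ for $i\ne1$. Hence
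$$\frac{(1+\gamma)x_1-b_1}{b_2}=\frac{(r-1)(1-2^{-d})}{1+(r-1)4^{-d}}+O(\eta)>1.$$
The inequality holds because $(r-1)(1-2^{-d}-4^{-d})>1$ under the assumptions of Theorem 1. The first step therefore sets $x_1=\varepsilon_*$. By Step 1, the visit ends with $x_1=\xi_{r-2}(1+o(1))$.

For $j\ge1$, coordinate $2+j$ has been multiplied by $2^{dP}(1+o(1))$, and $2^{dP}\xi_j=\xi_{j-1}$. Its tolerance in (7) increases by $1/(20r)$ after relabelling. Thus (7) holds strictly at the end of the stage.

**Step 6: robustness.** Early termination is possible only for coordinate 1 before the last visit, since every other step roughly doubles its variable, increases it further, or collapses it. Step 2 holds for any number of steps between 1 and $d$.

Let $\mathcal C=\{x\in[\varepsilon_*,r+1]^r:\min_kx_k\le1/M\}$. Throughout the stage, $\max_kx_k<r+1$ and $x_r=o(1)$, so the iterates lie in $\mathcal C$. For $x\in\mathcal C$, some row has $(Cx)_k\le r^2/M$. Hence
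$$D(v|Ax)\ge\log(M/r^2)-1>L\nu$$
for large $M$.

Now fix all parameters. There are finitely many patterns of early termination. For each of them, the stage depends continuously on its initial point and on the matrices used. Compactness and the strict inequalities yield a neighbourhood $\mathcal U$, invariant under relabelling, for which (a) and (b) hold. Take $\mathcal O$ to be the interior of $\mathcal K$. ∎

### A.3 Proof of Theorem 1(ii)

Use Lemma 1 with $L=1$. We add many columns to $v$ in order to hold $W$ close to a multiple of $A$.

**Step 1: a nondegenerate local minimizer.** Consider (1) with data $A$ and a small lower bound $\varepsilon_0$. Let $c=r-1$. By the implicit function theorem, the equation
$$1+\frac{c\varepsilon_0}a=\frac\gamma{a^2+c\varepsilon_0^2}$$
has a solution $a=\sqrt\gamma+O(\varepsilon_0)$. Let $B$ have diagonal entries $a$ and off-diagonal entries $\varepsilon_0$, and put
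$$H^\circ=B,\qquad W^\circ=\begin{pmatrix}CB^{-1}\\ B\end{pmatrix}.$$
Call the off-diagonal entries of the two copies of $B$ *bound*, and all other entries *free*. For small $\varepsilon_0$, the free entries exceed $\varepsilon_0$.

The upper block is fitted exactly, so it contributes a zero gradient and a positive semidefinite Hessian. With the bound entries fixed, the lower block contributes, up to a constant,
$$\sum_k\big[(w_k+c\varepsilon_0)(h_k+c\varepsilon_0)-\gamma\log(w_kh_k+c\varepsilon_0^2)\big],$$
where $w_k$ and $h_k$ are the diagonal entries. Each term is stationary at $(a,a)$. Its Hessian there has eigenvalues $c\varepsilon_0/a$ and $2+O(\varepsilon_0)$.

Since $B$ is invertible, the Hessian in all the free variables is positive definite. The partial derivative in each bound variable is
$$a+c\varepsilon_0-\frac{\gamma\varepsilon_0}{a^2+c\varepsilon_0^2}>0.$$

**Step 2: stability under CCD.** Near $(W^\circ,H^\circ)$, a visit to a bound variable returns $\varepsilon_0$. A visit to a free variable has the same linearization as exact minimization, whatever the number of Newton steps.

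The Jacobian of an iteration therefore has as eigenvalues zero and those of the Gauss–Seidel matrix of the free Hessian. Gauss–Seidel iteration for a positive definite matrix has spectral radius below one [20]. Hence the Jacobian has norm $\lambda<1$ in some norm $\|\cdot\|_*$.

Each column of $H$ has only one free entry. So, for fixed $W$, the Jacobian of the sweep over $H$ is nilpotent. It has norm at most $1/2$ in some norm $\|\cdot\|_{**}$.

**Step 3: adding the column $v$.** As $\varepsilon_0\to0$, we have $\sqrt\gamma\,W^\circ\to A$. Fix $\varepsilon_0$ so that $\sqrt\gamma\,W^\circ$ lies in the interior of $\mathcal U$. Put
$$\mu=\varepsilon_*\sqrt\gamma/\varepsilon_0,\qquad \varepsilon_1=\sqrt\mu\,\varepsilon_0,\qquad V=(\underbrace{\mu A\ \cdots\ \mu A}_{N\text{ copies}}\ \ v).$$
Then $V=A\,(\mu I\ \cdots\ \mu I\ \ \mathbf 1)$ is an exact nonnegative factorization of rank $r$.

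CCD commutes with multiplying the data by $\mu$ and the factors and lower bound by $\sqrt\mu$. Step 2 thus applies to the data $\mu A$, the lower bound $\varepsilon_1$, and the point $Z^\circ=\sqrt\mu\,(W^\circ,H^\circ)$.

Write $H=(H_1\ \cdots\ H_N\ \ h)$. In the variables $\tilde A=\sqrt{\gamma/\mu}\,W$ and $x=\sqrt{\mu/\gamma}\,h$, the update of $h$ is CCD for $D(v|\tilde Ax)$ with lower bound exactly $\varepsilon_*$.

For small $\varrho>0$, consider the conditions
$$\|(W,H_1)-Z^\circ\|_*\le\varrho,\qquad \|H_j-H_1\|_{**}\le\varrho^{3/2}\quad(j\le N). \tag{9}$$
They imply $\tilde A\in\mathcal U$. If $x$ starts in $\mathcal O$, it stays in $\mathcal C$ for as long as (9) holds. We check that an iteration preserves (9).

After the sweep over $H$, the differences $H_j-H_1$ have norm at most $\frac12\varrho^{3/2}+O(\varrho^2)$.

In a Newton step on $W$, divide the first and second derivatives by $N$. They then differ by $O(\varrho^{3/2}+1/N)$ from those of $D(\mu A|WH_1)$, uniformly over $x\in\mathcal C$. The second derivatives are bounded away from zero. After the iteration, the first norm in (9) is therefore at most $\lambda\varrho+O(\varrho^{3/2}+1/N)$.

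All these constants are independent of $\varrho$ and $N$. Choosing $\varrho$ small and then $N$ large makes (9) invariant.

The feasible initial points that satisfy (9) and $x\in\mathcal O$ contain a nonempty open set. From each of them the iterates are bounded. By Lemma 1(a), the last column of $H$ is not optimal for $W$ at any limit point. The subproblem is convex, so no limit point is stationary. Multiplying $V$ by $(\varepsilon/\varepsilon_1)^2$ gives the prescribed lower bound. ∎

### A.4 Proof of Proposition 5

Let $A=(1-\zeta)\mathbf 1\mathbf 1^\top/r+\zeta I$ and $v=\mathbf 1$, where $\zeta^2=r/(4\pi^2t)$. Then $\nu=r$ and $x^*=\mathbf 1$. Write $x=\mathbf 1+u$, and start from $u_k=\frac12\cos(2\pi k/r)$.

Let $\bar u$ be the mean of the $u_k$, and $m_2$ the mean of the $u_k^2$. We fix $r$ and let $t\to\infty$. For bounded $u$ with $\bar u=O(\zeta^2)$, expanding $Ax=(1+\bar u)\mathbf 1+\zeta(u-\bar u\mathbf 1)$ gives
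$$\partial_kf=\bar u+\zeta^2(u_k-m_2)+O(\zeta^3),\qquad \partial_k^2f=\frac1r+O(\zeta).$$
Both methods therefore take the step $-r\,\partial_kf+O(\zeta^3)$. After this step, $\bar u=-\zeta^2(u_k-m_2)+O(\zeta^3)$, so the condition on $\bar u$ persists. The next step is
$$-r\zeta^2(u_{k+1}-u_k)+O(\zeta^3).$$

Apart from the first step, which has size $O(\zeta^2)$, the sweeps form a consistent Euler scheme with step size $r\zeta^2$ for the system $\dot u_k=u_{k-1}-u_k$. Its solution stays in $[-\frac12,\frac12]^r$, so the constraints are inactive.

After $t$ sweeps, the iterate is within $o(1)$ of this solution at time $T=tr\zeta^2=r^2/(4\pi^2)$. For the chosen Fourier mode,
$$\|u(T)\|_2^2=\frac r8\,e^{-2(1-\cos(2\pi/r))T}\ge\frac r{8e}.$$
Since $f=\frac12\zeta^2\|u\|_2^2+O(\zeta^3)$, the final error is at least $(1-o(1))\,r\nu/(64\pi^2e\,t)$. This exceeds $r\nu/(2000\,t)$ for large $t$. The initial error tends to zero. ∎

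### A.5 Proof of Theorem 3(ii)

We follow the finite-length scheme of [3]; see [8] for a version for Bregman methods. Two points need a separate argument: the factors have no fixed scale, and a component may vanish. Constants below may depend on $V$, $r$ and $D_0$.

Write $W_{:k}H_{k:}=\pi_kw_kh_k^\top$, where $w_k$ and $h_k$ are the $\ell_1$-normalized factors. A zero factor is normalized to zero. Let $\mathcal Z$ be the set of all such triples $Z=(\pi,w,h)$ with objective value $F(Z)\le D_0$.

On $\mathcal Z$, the sum $\sum_k\pi_k$ is bounded, and the fitted entries on the support of $V$ are bounded away from zero. So $\mathcal Z$ is compact and semianalytic, and $F$ is analytic near $\mathcal Z$.

Admissibility is invariant under rescaling. We may thus use the variables $x=(\pi_kh_k)_k$ during a sweep over $H$, and $x'=(\pi_kw_k)_k$ during a sweep over $W$. Let $\Delta_t$ be the decrease in iteration $t$, and let $F_\infty$ be the limit of the objective values.

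**Step 1: sufficient decrease.** In these variables, every coordinate that moves has $s_k=1$. The Cauchy–Schwarz inequality gives $\varphi''\ge(1-\varphi')^2/\nu$. Also, $|\varphi'|$ is nonincreasing along an admissible step $\tau$.

If $|\varphi'(\tau/2)|\ge1/2$, the decrease is at least $|\tau|/4$. Otherwise $\varphi''\ge1/(4\nu)$ on the second half of the step, and the decrease is at least $\tau^2/(32\nu)$.

The steps are bounded, so the decrease is at least $c\tau^2$ in both cases. Now $|\tau|$ is the entrywise $\ell_1$ change of the rank-one term. These terms therefore move by $O(\sqrt{\Delta_t})$ during iteration $t$.

**Step 2: a residual.** For small $c_0$ and large $K$, let
$$R(Z)=\max_{a,a'}\Big\{-\langle\nabla_xF,a\rangle-\langle\nabla_{x'}F,a'\rangle-K\|a\|_2^2-K\|a'\|_2^2\Big\}.$$
The maximum is over $a\ge-x$ and $a'\ge-x'$ with entries of absolute value at most $c_0$. The function $R$ is continuous and subanalytic on $\mathcal Z$.

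Let $Z_t$ correspond to $(W^t,H^{t+1})$. We claim that
$$R(Z_t)=O(\Delta_t). \tag{10}$$
Consider a coordinate $j$ of $x$, at the point just after its visit. It has the same value there as at $Z_t$. By Proposition 1, adding $a_j$ to it decreases the objective by at most $4\Delta_t$.

The gradients in $x$ are uniformly Lipschitz near the sublevel set, which is convex in $x$. By Step 1, this point is within $O(\sqrt{\Delta_t})$ of $Z_t$ in the variables $x$. Hence
$$-\partial_jF(Z_t)\,a_j\le4\Delta_t+O\big(\sqrt{\Delta_t}\,|a_j|+a_j^2\big).$$
The same bound holds for $x'$, using the point just before each visit. Summing over the coordinates gives (10).

**Step 3: a Łojasiewicz inequality.** If the objective reaches $F_\infty$, Step 1 shows that the rank-one terms stop moving. Assume that it does not. We prove that, for some $\theta\in[1/2,1)$,
$$R(Z)\ge c\,(F(Z)-F_\infty)^{2\theta} \tag{11}$$
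whenever $F(Z)-F_\infty$ is positive and small.

Let $S$ be the set of points of $\mathcal Z$ with $F>F_\infty$ that minimize $R$ on their level set of $F$. This set is bounded and subanalytic, and its closure meets $\{F=F_\infty\}$.

We use the curve selection lemma [5, 10]: every point in the closure of a subanalytic set is the endpoint of an analytic arc that otherwise lies in the set. This gives an arc $Z(\sigma)\in S$, analytic at $\sigma=0$, with
$$F(Z(\sigma))=F_\infty+c_1\sigma^N+O(\sigma^{N+1}),\qquad c_1>0,\ N\ge1.$$
It suffices to prove (11) along this arc.

A nonnegative analytic function $u$ satisfies $|\sigma\dot u|=O(u)$ as $\sigma\downarrow0$. Consequently, the directions
$$a_k=-\lambda\sigma\frac{d}{d\sigma}(\pi_kh_k),\qquad a_k'=-\lambda\sigma\,\pi_k\dot w_k$$
are allowed in the definition of $R$ for all $\lambda$ below a fixed $\lambda_0>0$. By the product rule, their linear term in $R$ equals $\lambda\sigma\frac{d}{d\sigma}F(Z(\sigma))$. Thus, for small $\sigma$,
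$$R(Z(\sigma))\ge c_2\lambda\sigma^N-c_3\lambda^2\sigma^2.$$
Take $\lambda=c_4\sigma^{\max\{N-2,0\}}$ with $c_4$ small. This gives (11) with $2\theta=\max\{1,2-2/N\}$.

**Step 4: finite length and stationarity.** Let $E_t=D(V|W^tH^t)-F_\infty$. Since $F(Z_t)-F_\infty\ge E_{t+1}$, (10) and (11) give $E_{t+1}^\theta=O(\sqrt{\Delta_t})$. By concavity, for large $t$,
$$E_{t+1}^{1-\theta}-E_{t+2}^{1-\theta}\ge c\,\frac{\Delta_{t+1}}{\sqrt{\Delta_t}}\ge c\big(2\sqrt{\Delta_{t+1}}-\sqrt{\Delta_t}\big).$$
Summation shows that $\sum_t\sqrt{\Delta_t}<\infty$. By Step 1, the rank-one terms have finite length.

The rescaled factors $\sqrt{\pi_k}\,w_k$ and $\sqrt{\pi_k}\,h_k$ are continuous functions of these terms. They therefore converge to a pair $(\bar W,\bar H)$, both along the iterates and along the points $Z_t$.

By Proposition 3, both gaps at $(W^t,H^{t+1})$ tend to zero. Rescaling leaves them unchanged, and setting a zero component to zero in both factors cannot increase them. Passing to the limit gives
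$$D(V|\bar WH')\ge F_\infty=D(V|\bar W\bar H)\quad\text{for every }H'\ge0,$$
and likewise for $W$. Hence $(\bar W,\bar H)$ is a KKT point. ∎
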